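\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A short proof of the law of rare events]{A short proof of the non-commutative law of rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaxiola and Jaramillo bounded the $1$-Wasserstein distance between a tensor, free or Boolean convolution of Bernoulli laws and the corresponding Poisson law. We give a short proof of their theorem. The tensor and free bounds follow from a single second-moment identity, and the Boolean bound from a one-step recursion for products of projections. The constant in the free bound improves from $3$ to $1$. We also show that the exponent $3/2$ in that bound cannot be increased if the constant is to be universal.
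\end{abstract}

\maketitle

\section{Introduction}

A sum of independent Bernoulli variables with small success probabilities $p_1,\dots,p_n$ is approximately Poisson with intensity $\lambda=p_1+\cdots+p_n$. The same is true under free or Boolean independence, once the Poisson law is replaced by its free or Boolean analogue. Gaxiola and Jaramillo \cite[Theorem 3.1]{GJ} proved that the error, in the $1$-Wasserstein distance, is at most
\[
\sum_{k=1}^n p_k^2,\qquad
\frac{2}{1+\lambda}\sum_{k=1}^n p_k^2,\qquad
3\sum_{k=1}^n p_k^{3/2}
\]
in the tensor, Boolean and free cases, respectively. This note gives a simpler proof of all three estimates and removes the factor $3$.\\

\noindent The tensor and free cases are handled together. In both, a Poisson variable $N$ of intensity $p\leq1$ vanishes with probability at least $1-p$. It can therefore be coupled with a Bernoulli variable $B$ of mean $p$ so that $BN=N$, and expanding the square gives $\E[(N-B)^2]=p^2$. Both bounds are read off from this identity. It takes the place of the distribution function computation, the Kantorovich--Rubinstein duality, the pointwise estimate for Lipschitz functions and the third-moment calculation in \cite{GJ}. All summands are coupled at once, so no Lindeberg interpolation is needed.

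In the Boolean case the main task is to show that the convolution is supported in $[0,1+\lambda]$. In \cite{GJ} this is done by locating the zeros of a reciprocal Cauchy transform, and the second moment is found separately from Boolean cumulants. Here both facts come from one recursion, which is immediate from the definition of Boolean independence.\\

\noindent\textit{Historical Overview}\\
The rate $\sum_k p_k^2$ for classical Poisson approximation goes back to Le Cam \cite{LeCam}. The free and Boolean Poisson limit theorems are due to Voiculescu \cite{Voi} and to Speicher and Woroudi \cite{SW}, and the non-commutative Wasserstein distance to Biane and Voiculescu \cite{BV}.

Three ingredients of our proof are borrowed. In the tensor case, $(B,N)$ is the textbook coupling \cite{Lindvall}; Schinazi \cite{Schinazi} gives a recent account, in which $\E|N-B|$ is computed from the Poisson weights. Placing couplings in a product space is the usual way of proving convolution inequalities for Wasserstein distances; see for instance \cite[Section 3]{JV}. The random rounding that ends the Boolean argument is taken from \cite{GJ}. What we add is the common second-moment treatment of the tensor and free cases, and the Boolean recursion. The same coupling turns out to be optimal for a single free summand. This shows that, for a universal constant, the exponent $3/2$ cannot be replaced by $2$, a question raised in \cite[Remark 3.2]{GJ}.\\

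\noindent Section~\ref{sec:prelim} recalls the definitions and the standard facts we use. Section~\ref{sec:main} states the bounds (Theorem~\ref{thm:main}) and the optimality of the free exponent (Proposition~\ref{prop:sharp}). Both are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Elements of non-commutative probability}\label{sec:elements}
A $C^*$-probability space $(\mathcal A,\tau)$ is a unital $C^*$-algebra with a state. It is \emph{tracial} if $\tau[ab]=\tau[ba]$ for all $a,b$. The law of a self-adjoint element $a$ is the probability measure on its spectrum with moments $\tau[a^r]$.

Given subalgebras $\mathcal A_1,\dots,\mathcal A_n$, call a product $a_1\cdots a_m$ with $a_i\in\mathcal A_{k_i}$ \emph{alternating} if $k_i\neq k_{i+1}$ for all $i<m$. Unital subalgebras are \emph{free} if every alternating product of centered elements is centered. Subalgebras, not necessarily unital, are \emph{Boolean independent} if $\tau[a_1\cdots a_m]=\tau[a_1]\cdots\tau[a_m]$ for every alternating product. Tensor independence is classical independence. The law of a sum of tensor, free or Boolean independent variables is the convolution of their laws, denoted by $*$, $\boxplus$ or $\uplus$.

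We use two standard constructions. First, the algebras of bounded random variables on $n$ classical probability spaces embed, with their expectations, as free subalgebras of a tracial $C^*$-probability space, their free product \cite[Lecture 7]{NS}. Second, for any $p_1,\dots,p_n\in[0,1]$ there are projections $b_k$ with $\tau[b_k]=p_k$ such that the algebras $\C b_k$ are Boolean independent. For example, let $e_0,\dots,e_n$ be an orthonormal basis of $\C^{n+1}$, let $\tau=\langle\,\cdot\,e_0,e_0\rangle$, and let $b_k$ be the orthogonal projection onto the line through $\sqrt{p_k}\,e_0+\sqrt{1-p_k}\,e_k$.

\subsection{Non-commutative Kantorovich--Rubinstein distance}
The classical and non-commutative $1$-Wasserstein distances are
\[
\mathbf d_{W^1}(\gamma,\rho):=\inf\E|X-Y|,
\qquad
d_{W^1}(\gamma,\rho):=\inf\tau|a-b|.
\]
The first infimum runs over pairs of random variables with laws $\gamma$ and $\rho$. The second, defined for compactly supported laws, runs over pairs of self-adjoint elements with these laws in tracial $C^*$-probability spaces. Commutative spaces are tracial, so $d_{W^1}\leq\mathbf d_{W^1}$.

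For tracial $\tau$ and self-adjoint $a,b$ we have the usual triangle inequality
\begin{equation}\label{eq:triangle}
\tau|a+b|\leq\tau|a|+\tau|b|,
\end{equation}
because $\tau|a|=\sup_{-1\leq u\leq1}\tau[ua]$. Indeed, $\tau[ua]=\tau[a_+^{1/2}ua_+^{1/2}]-\tau[a_-^{1/2}ua_-^{1/2}]\leq\tau|a|$, and $u=a(|a|+\varepsilon)^{-1}$ gives equality in the limit $\varepsilon\downarrow0$.

\subsection{Non-commutative Poisson distributions}
For $\circledast\in\{*,\boxplus,\uplus\}$, the Poisson law $\Pi_\lambda^\circledast$ is the law whose $\circledast$-cumulants all equal $\lambda$. Explicitly (see \cite[Lecture 12]{NS} and \cite{SW}),
\begin{gather*}
\Pi_\lambda^*=\sum_{j\geq0}e^{-\lambda}\frac{\lambda^j}{j!}\,\delta_j,
\qquad\qquad
\Pi_\lambda^\uplus=\frac{1}{1+\lambda}\,\delta_0+\frac{\lambda}{1+\lambda}\,\delta_{1+\lambda},\\
\Pi_\lambda^\boxplus=(1-\lambda)_+\,\delta_0
+\frac{\sqrt{\big(4\lambda-(x-1-\lambda)^2\big)_+}}{2\pi x}\,\mathbf 1_{\{x>0\}}\,dx.
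\end{gather*}
Each has mean $\lambda$ and second moment $\lambda+\lambda^2$, and $\Pi_{\lambda}^\circledast\circledast\Pi_{\lambda'}^\circledast=\Pi_{\lambda+\lambda'}^\circledast$.

\section{Main results}\label{sec:main}

Write $\beta_p:=(1-p)\delta_0+p\delta_1$. The following is \cite[Theorem 3.1]{GJ}, with $1$ in place of $3$ in the free case.

\begin{theorem}\label{thm:main}
Let $p_1,\dots,p_n\in[0,1]$, and set $\lambda:=\sum_{k=1}^np_k$ and $\bm\mu^\circledast:=\beta_{p_1}\circledast\cdots\circledast\beta_{p_n}$. Then
\begin{align}
\mathbf d_{W^1}(\bm\mu^*,\Pi_\lambda^*)&\leq\sum_{k=1}^np_k^2,\label{eq:tensor}\\
d_{W^1}(\bm\mu^\uplus,\Pi_\lambda^\uplus)&\leq\frac{2}{1+\lambda}\sum_{k=1}^np_k^2\leq2\sum_{k=1}^np_k^2,\label{eq:boolean}\\
d_{W^1}(\bm\mu^\boxplus,\Pi_\lambda^\boxplus)&\leq\sum_{k=1}^np_k^{3/2}.\label{eq:free}
\end{align}
\end{theorem}

\noindent The next result, which is not used in the proof of the theorem, shows that \eqref{eq:free} has the right order when $n=1$.

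\begin{proposition}\label{prop:sharp}
As $p\downarrow0$, we have $d_{W^1}(\beta_p,\Pi_p^\boxplus)\sim\frac{8}{3\pi}\,p^{3/2}$.
\end{proposition}

\begin{remark}
Thus no free bound of the form $C\sum_kp_k^\alpha$ holds with $\alpha>3/2$ and a universal $C$. For $\alpha=3/2$ the best constant lies between $8/(3\pi)\approx0.85$ and $1$. We make no claim about constants that depend on $\lambda$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
We treat the tensor and free cases first, and then the Boolean case.\\

\noindent\textit{Step I}\\
Let $\circledast\in\{*,\boxplus\}$ and $p\in[0,1]$. The mass of $\Pi_p^\circledast$ at zero is $e^{-p}$ or $1-p$, hence at least $1-p$. So $\Pi_p^\circledast=(1-p)\delta_0+p\sigma$ for some probability measure $\sigma$. Take classically independent random variables $B$ and $Z$ with laws $\beta_p$ and $\sigma$. Then $N:=BZ$ has law $\Pi_p^\circledast$, and since $BN=N$,
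\[
\E[(N-B)^2]=\E[N^2]-2\E[N]+\E[B]=(p+p^2)-2p+p=p^2.
\]
In the tensor case $N-B$ is an integer, so
\begin{equation}\label{eq:onetensor}
\E|N-B|\leq\E[(N-B)^2]=p^2.
\end{equation}
In the free case we write $N-B=B(N-B)$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:onefree}
\E|N-B|\leq\E[B]^{1/2}\,\E[(N-B)^2]^{1/2}=p^{3/2}.
\end{equation}

Now take one such pair $(B_k,N_k)$ for each $p_k$. In the tensor case, let the pairs be independent and put $\tau=\E$. In the free case the variables are bounded, and we make the pairs free by passing to the free product. In either case $\sum_kB_k$ has law $\bm\mu^\circledast$ and $\sum_kN_k$ has law $\Pi_\lambda^\circledast$. By the triangle inequality,
\[
\tau\Big|\sum_{k=1}^nN_k-\sum_{k=1}^nB_k\Big|\leq\sum_{k=1}^n\E|N_k-B_k|.
\]
Hence \eqref{eq:onetensor} gives \eqref{eq:tensor}, and \eqref{eq:onefree} gives \eqref{eq:free}.\\

\noindent\textit{Step II}\\
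Let $b_1,\dots,b_n$ be Boolean independent projections with $\tau[b_k]=p_k$, and put $s:=\sum_kb_k$ and $L:=1+\lambda$. Consider a word $w=b_{k_1}\cdots b_{k_r}$, $r\geq1$, with last letter $b_j$. Merging equal neighbours makes $w$ alternating, so $\tau[w]$ is a product of $p_k$'s and is nonnegative. Appending $b_j$ leaves $w$ unchanged, while appending $b_k$ with $k\neq j$ multiplies $\tau[w]$ by $p_k$. Therefore
\begin{equation}\label{eq:recursion}
\tau[ws]=(L-p_j)\,\tau[w].
\end{equation}
Let $X$ be a classical random variable with the law $\bm\mu^\uplus$ of $s$. Then $\E[X]=\lambda$, and $X\geq0$ because $s\geq0$. Summing \eqref{eq:recursion} over all words of length $1$, and over all words of length $r$, gives
\[
\E[X(L-X)]=\sum_{j=1}^np_j^2
\qquad\text{and}\qquad
\E[X^{r+1}]\leq L\,\E[X^r].
\]
By the second relation $\E[(X/L)^r]$ stays bounded as $r\to\infty$, so $X\leq L$ almost surely.

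We finish by rounding $X$ at random, as in \cite{GJ}. Given $X$, let $Y=L$ with probability $X/L$, and $Y=0$ otherwise. Then $\Pb[Y=L]=\lambda/L$, so $Y$ has law $\Pi_\lambda^\uplus$, and
\[
\E|X-Y|=\E\Big[\frac XL\,(L-X)+\Big(1-\frac XL\Big)X\Big]
=\frac2L\,\E[X(L-X)]=\frac{2}{1+\lambda}\sum_{j=1}^np_j^2.
\]
This proves \eqref{eq:boolean}.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}
For $0<p<1$, put $I_p:=\int_{(0,\infty)}|x-1|\,\Pi_p^\boxplus(dx)$. The coupling of Step I has cost $\E|N-B|=p\,\E|Z-1|=I_p$. Conversely, if $a$ and $b$ have laws $\Pi_p^\boxplus$ and $\beta_p$ in a tracial space, then by \eqref{eq:triangle},
\[
\tau|a-b|\geq\tau|a-1|-\tau|b-1|=(1-p+I_p)-(1-p)=I_p.
\]
Hence $d_{W^1}(\beta_p,\Pi_p^\boxplus)=I_p$. Substituting $x=1+p+t\sqrt p$ and using dominated convergence, we find that as $p\downarrow0$,
\[
\frac{I_p}{p^{3/2}}
=\frac1{2\pi}\int_{-2}^2\frac{|t+\sqrt p|\,\sqrt{4-t^2}}{1+p+t\sqrt p}\,dt
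\longrightarrow\frac1{2\pi}\int_{-2}^2|t|\sqrt{4-t^2}\,dt=\frac{8}{3\pi}.
\]
This is the stated asymptotic.\qed

\end{document}
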